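# Rates of Normal Approximation for the SURE Estimates in Wavelet Shrinkage with Continuous Thresholding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding of wavelet coefficients is a standard way of recovering a signal from noisy data. The threshold is often chosen by minimizing Stein's unbiased risk estimate (SURE), and the minimum value then estimates the smallest attainable risk. This value is known to be asymptotically normal for Lipschitz regular signals with exponent $\gamma>1/2$. We consider $N$ observations with white Gaussian noise of known variance, and thresholding functions that satisfy Lipschitz and bounded variation conditions. A nonasymptotic bound on the distance to the normal law is obtained for an arbitrary signal. It extends the known theorem to every $\gamma>0$. When the constants in the conditions do not grow with $N$, it also gives asymptotic normality for the wavelet coefficients of every square-integrable function, and the rate $(\ln N/N)^{\gamma/(2\gamma+1)}$ on Lipschitz classes of coefficients. For a suitable thresholding function, this is the exact worst-case order, including the logarithm. For soft thresholding, the exact worst-case order is also found: it is smaller and changes form at $\gamma=1/6$.

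**Keywords:** wavelets; threshold processing; adaptive threshold; unbiased risk estimate; convergence rate

**MSC:** 62G20; 60F05

## 1. Introduction

Many signals and images are well described by a small fraction of their wavelet coefficients, whereas white noise is spread evenly over all of them. Thresholding exploits this difference by discarding the small coefficients [1]. For sufficiently regular thresholding functions, Stein's identity [2] yields an unbiased estimate of the mean square risk, and Donoho and Johnstone [3] proposed choosing the threshold that minimizes it. To use the minimum value as a measure of the quality of processing, one needs to know its distribution.

Asymptotic normality of thresholding risk estimates was studied by Markin [4], and convergence rates with an estimated noise variance were studied by Shestakov [5]. For soft thresholding with the adaptive threshold, asymptotic normality and strong consistency were proved in [6,7]. Kudryavtsev and Shestakov [8] extended both properties to a general class of continuous thresholding functions. Their main theorem requires a Lipschitz exponent $\gamma>1/2$, and they leave convergence rates and confidence intervals for further work. The same restriction appears in a recent application of that theorem [9]. Genovese and Wasserman [10] constructed confidence balls for soft thresholding on Besov classes of smoothness above $1/2$. They minimized the risk estimate only over thresholds exceeding a fraction $\varrho>1/\sqrt2$ of the universal one, and conjectured that any $\varrho>0$ suffices. Related results concern the variance of SURE [11] and the bias caused by minimizing it [12].

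This paper removes the smoothness restriction from the theorem of [8] and determines the accuracy of the approximation. Theorem 1 bounds the distance to the normal law for an arbitrary signal, under weaker conditions on the thresholding function than those of [8]. For sparse signals and uniformly regular thresholding functions, Theorem 2 justifies confidence balls with a single threshold that is not restricted from below. Theorem 3 shows that the order in Theorem 1 cannot be improved for the class as a whole. Theorem 4 gives the exact worst-case order for soft thresholding.

## 2. Wavelet Decomposition

Let $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ be an orthonormal wavelet basis, and let a signal $f$ with compact support be sampled on a uniform grid of $N=2^J$ points. The discrete wavelet transform is orthogonal and produces coefficients
$$\mu_{j,k}\approx\sqrt N\langle f,\psi_{j,k}\rangle,\qquad 0\le j<J,\quad 0\le k<2^j .$$
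If $f$ is uniformly Lipschitz regular with exponent $\gamma>0$, and $\psi$ has sufficient smoothness, decay and vanishing moments, then [1,8]
$$|\mu_{j,k}|\le A\,2^{J/2}\,2^{-j(\gamma+1/2)}\tag{1}$$
for some $A>0$. Let $\Theta_J(\gamma,A)$ be the set of all arrays $\mu$ satisfying (1). We do not assume (1) unless this is stated.

## 3. Thresholding of Wavelet Coefficients

The observed coefficients are
$$Y_{j,k}=\mu_{j,k}+\sigma Z_{j,k},$$
where $\sigma$ is known and the $Z_{j,k}$ are independent and standard normal. We enumerate them by one index $i=1,\dots,N-1$, starting from the coarsest scale. Thresholds range over $[0,T_U]$, where $T_U=\sigma\sqrt{2\ln N}$.

As in [8], a thresholding function has the form
$$\rho(y,T)=(y-h(y,T))\,\mathbb I(|y|>T),$$
where $h$ is odd in $y$, $0\le h(y,T)\le T$ for $y\ge T$, and $h(T,T)=T$. We assume that $\rho$ is absolutely continuous in $y$. Let $\rho'$ be a Borel version of its derivative in $y$ that is even and vanishes for $|y|\le T$. Write $\operatorname{TV}$ for total variation in the variable $T$. Throughout the paper, $L\ge1$ is a number such that, for all $y$ and all $T,T'\in[0,T_U]$,
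$$|\rho'(y,T)|\le L,\qquad |\rho(y,T)-\rho(y,T')|\le L|T-T'|,\qquad \operatorname{TV}_{[0,T_U]}\rho'(y,\cdot)\le L.\tag{2}$$

The number $L$ may depend on $J$. The conditions $|h'_y|,|h'_T|,|h''_{yT}|\le CT^\theta$ of [8] imply (2) with $L=O(J^{(\theta+1)/2})$. Many functions used in practice have the form
$$h(y,T)=T\,w(y/T),\qquad y\ge T,\tag{3}$$
where $w:[1,\infty)\to[0,1]$ is absolutely continuous, $w(1)=1$, $w'$ has bounded variation, and $xw'(x)$ is bounded. With $x=y/T>1$, we then have $\rho'=1-w'(x)$ and $\partial_T\rho=xw'(x)-w(x)$. Hence $L$ can be chosen independently of $J$. Soft thresholding corresponds to $w\equiv1$ and $L=1$.

The risk is
$$R_J(T)=\sum_i r(\mu_i,T),\qquad r(\mu,T)=\mathsf E\big(\rho(\mu+\sigma Z,T)-\mu\big)^2,$$
where $Z$ is standard normal. The signal enters our main bound only through
$$\Lambda=J^2+\sigma^{-2}\sum_i\min(\mu_i^2,T_U^2).$$
Put $u=1/(2\gamma+1)$. Splitting this sum at the scale $2^j\approx(N/J)^u$ shows that
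$$\Lambda\le C(\gamma,A/\sigma)\,\Lambda^*\quad\text{on }\Theta_J(\gamma,A),\qquad\text{where }\Lambda^*=J(N/J)^u.\tag{4}$$

## 4. Statistical Estimate of the Mean Square Risk

Let $g(y,T)=y-\rho(y,T)$. By Stein's identity [2], the function
$$F(y,T)=g^2(y,T)-\sigma^2+2\sigma^2\rho'(y,T)$$
satisfies $\mathsf EF(Y_i,T)=r(\mu_i,T)$. Thus $\hat R_J(T)=\sum_iF(Y_i,T)$ is an unbiased estimate of $R_J(T)$. Let $T_S$ and $T_{\min}$ minimize $\hat R_J$ and $R_J$, respectively, over $[0,T_U]$. If the first minimum is not attained, $\hat R_J(T_S)$ is read as the infimum. We study
$$\Delta_J(\mu)=\sup_x\left|\mathsf P\left(\frac{\hat R_J(T_S)-R_J(T_{\min})}{\sigma^2\sqrt{2^{J+1}}}<x\right)-\Phi(x)\right|.$$

**Remark 1.** Rescaling changes none of $L$, $\Lambda$ and $\Delta_J$, so in all lemmas and proofs we take $\sigma=1$ and write $R,\hat R$ for $R_J,\hat R_J$. In this section, $C$ and $c$ are positive absolute constants that may vary from line to line. The symbol $\asymp$ denotes two-sided bounds with such constants, and $\mathsf D$ denotes variance.

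Put
$$a_i=\min(|\mu_i|,T_U),\qquad q(t)=\mathsf P(|Z|>t),\qquad \chi_t(y)=\big(1+|y|(|y|-t)\big)\mathbb I(|y|>t).$$
Then $\Lambda=J^2+\sum a_i^2$, and $a_i\ge1$ whenever $|\mu_i|>1$. We use the standard Gaussian tail estimates
$$-q'(t)\asymp(1+t)q(t),\qquad \mathsf E(|Z|-t)_+^k\asymp\frac{q(t)}{(1+t)^k}\quad(1\le k\le8),\qquad Nq(T_U)\le1.\tag{5}$$
The assumptions on $\rho$ give $|g(y,T)|\le\min(|y|,T)$ and $(|y|-T)_+\le|\rho(y,T)|\le L(|y|-T)_+$. Therefore
$$\frac{c\,q(T)}{(1+T)^2}\le r(0,T)\le\frac{CL^2q(T)}{(1+T)^2}.\tag{6}$$
For $|\mu|\le1$, the formula $\mathsf E\zeta(\mu+Z)=e^{-\mu^2/2}\mathsf E\zeta(Z)e^{\mu Z}$ yields
$$|\mathsf E\zeta(\mu+Z)-\mathsf E\zeta(Z)|\le|\mu|^k\,\mathsf E\big[|\zeta(Z)|\cosh Z\big],\tag{7}$$
with $k=2$ for even $\zeta$ and $k=1$ for odd $\zeta$. By (5) and (7),
$$\mathsf E\chi_t^k(\mu+Z)\le C\big(q(t)+\mu^2\big),\qquad |\mu|\le1,\quad k=2,3.\tag{8}$$

The first lemma is a version of the standard chaining bound for monotone processes; compare [13], Example 2.11.16.

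**Lemma 1.** *Let $\xi_i(T)=\xi_i(Y_i,T)$ be integrable Borel functions, with $T$ in a compact interval $I$, and let $\operatorname{TV}_I\xi_i\le B_i=B_i(Y_i)$. Then the oscillation $\omega$ of $\sum_i(\xi_i-\mathsf E\xi_i)$ on $I$ satisfies*
$$\mathsf E\omega^{2k}\le C\,\mathsf E\Big(\sum_iB_i^2\Big)^k,\qquad k=1,2.$$

**Proof.** We may assume that all $\xi_i$ vanish at the left endpoint of $I$. By symmetrization, it suffices to bound the moments of $\sup_I|\sum e_i\xi_i(T)|$, where the $e_i$ are independent random signs.

Fix the $Y_i$, and put $B^2=\sum B_i^2$ and $\tau(T)=\sum_iB_i\operatorname{TV}_{[\min I,T]}\xi_i$. Then $0\le\tau\le B^2$ and
$$\sum_i(\xi_i(T)-\xi_i(T'))^2\le|\tau(T)-\tau(T')|.$$
So the set of vectors $(\xi_i(T))_i$ contains zero, has Euclidean diameter at most $B$, and has covering numbers $\mathcal N(\epsilon)\le1+B^2/\epsilon^2$. Dudley's inequality ([13], Section 2.2) bounds the conditional $L^4$ norm of the supremum by
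$$C\int_0^B\sqrt{\ln(1+\mathcal N(\epsilon))}\,d\epsilon\le CB.\qquad\square$$

Let $W=\hat R-R$, let $\omega(t)$ be the oscillation of $W$ on $[t,T_U]$, and put $v(t)=\Lambda+Nq(t)$.

**Lemma 2.** *For $0\le t\le T_U$,*
$$\mathsf E\omega^4(t)\le CL^8v^2(t),\qquad |\mathsf DW(t)-2N|\le CL^2v(t),$$
$$\sum_i\mathsf E|F(Y_i,t)-r(\mu_i,t)|^3\le CL^3(N+T_U\Lambda).$$

**Proof.** If $|\mu_i|\le1$, take $\xi_i(T)=F(Y_i,T)$. The function $F(y,\cdot)$ is constant for $T\ge|y|$, so (2) gives
$$\operatorname{TV}_{[t,T_U]}F(y,\cdot)\le2L\chi_t(y).\tag{9}$$
If $|\mu_i|>1$, subtract a nonrandom function and take
$$\xi_i(T)=F(Y_i,T)-g^2(\mu_i,T)=2\int_{\mu_i}^{Y_i}g(y,T)\big(1-\rho'(y,T)\big)\,dy-1+2\rho'(Y_i,T).\tag{10}$$
The integrand has variation at most $3L^2\min(|y|,T_U)$. Hence $\operatorname{TV}\xi_i\le6L^2|Z_i|(a_i+|Z_i|)+2L$. In both cases we also have $\operatorname{TV}\xi_i\le CLJ$. By (8), Lemma 1 applies with $\sum\mathsf EB_i^2\le CL^4v(t)$ and $B_i\le CLJ$. Since $J^2\le v(t)$,
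$$\mathsf E\Big(\sum B_i^2\Big)^2\le\Big(\sum\mathsf EB_i^2\Big)^2+CL^2J^2\sum\mathsf EB_i^2\le CL^8v^2(t).$$
This proves the first inequality.

For $|\mu_i|>1$, formula (10) gives $|\xi_i(t)|\le CL(1+|Z_i|)(a_i+|Z_i|)$. The absolute central moments of $F(Y_i,t)$ of orders $k=2,3$ are thus at most $C(La_i)^k$. For $|\mu_i|\le1$, we use $|F(y,t)|\le y^2+3L$. These bounds prove the third inequality.

For $|\mu_i|\le1$, inequality (7) applied to $F$ and $F^2$ gives
$$|\mathsf DF(Y_i,t)-\mathsf DF(Z,t)|\le CL^2\mu_i^2.$$
Write $F(Z,t)=Z^2-1+G$. Then $|G|\le2L\chi_t(Z)$ and $\mathsf EG=r(0,t)$, and $0\le Z^2-t^2\le2\chi_t(Z)$ whenever $G\ne0$. By (6) and (8),
$$|\mathsf DF(Z,t)-2|=\big|\mathsf DG+2(t^2-1)r(0,t)+2\mathsf E(Z^2-t^2)G\big|\le CL^2q(t).\tag{11}$$
Summing over $i$ proves the second inequality. $\square$

The next lemma shows that small thresholds are far from optimal.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, with $H=C_0L^4\Lambda$,*
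$$R(T)-R(T_{\min})\ge\frac{cNq(T)}{(1+T)^2}\qquad\text{whenever }Nq(T)\ge H.$$
*In particular, $Nq(T_{\min})<H$.*

**Proof.** The derivative $\dot\rho=\partial_T\rho$ exists almost everywhere, is odd in $y$, and is bounded by $L\,\mathbb I(|y|>T)$. The function $r(\mu,\cdot)$ is absolutely continuous, with $\partial_Tr=2\mathsf E(\rho-\mu)\dot\rho$. We claim that
$$|\partial_Tr(\mu_i,T)-\partial_Tr(0,T)|\le\frac{CLa_i^2}{1+T}.\tag{12}$$
For $|\mu_i|\le1$, apply (7) to the even function $\rho\dot\rho$ and to the odd function $\dot\rho$. The left side of (12) is then at most $2L\mu_i^2\,\mathsf E[(1+|Z|)\cosh Z;\,|Z|>T]$, which suffices. For $|\mu_i|>1$, use
$$|\partial_Tr(\mu,T)|\le2L\,\mathsf E\big[|Z|+T;\ |\mu+Z|>T\big].$$
This is at most $CL/(1+T)$ when $|\mu|\le T/2$, and in particular for $\mu=0$. When $|\mu_i|>T/2$, it is at most $2L(1+T)$, and $1+T\le3a_i$. This proves (12).

Let $Nq(T)\ge H$, and define $T^+$ by $q(T^+)=q(T)/(C_1L^2)$. By (6), for a large absolute constant $C_1$ we have $r(0,T^+)\le r(0,T)/2$. By (5), $T^+-T\le CL/(1+T)$, and $T^+\le T_U$ if $C_0\ge C_1$. Integrating (12) gives
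$$R(T)-R(T^+)\ge\frac{cNq(T)-CL^2\Lambda}{(1+T)^2}.$$
It remains to take $C_0$ large enough. $\square$

We now write
$$\hat R(T_S)-R(T_{\min})=X-Q,\qquad X=W(T_{\min}),$$
where
$$Q=\sup_{T}\big[\hat R(T_{\min})-\hat R(T)\big]=\sup_T\big[W(T_{\min})-W(T)-(R(T)-R(T_{\min}))\big]\ge0.\tag{13}$$
In the next two lemmas we assume that
$$L^8\Lambda\le c_0N,\tag{14}$$
where $c_0$ is a sufficiently small absolute constant. In particular, $H\le Nq(1)$ and $T_{\min}>1$.

**Lemma 4.** *Under (14), $\mathsf EQ\le CL^4\sqrt\Lambda$. Moreover, if $Nq(t)\ge H$, then*
$$\mathsf P(T_S\le t)\le\frac{CL^4(1+t)^4}{Nq^2(t)}.\tag{15}$$

**Proof.** Define $t_k$ by $Nq(t_k)=\min(2^kH,N)$ for $k\ge0$. By Lemma 3, $T_{\min}>t_0$, and $R(T)-R(T_{\min})\ge c2^kH/J$ for $t_{k+1}\le T<t_k$. Hence
$$Q\le\omega(t_0)+\sum_{k\ge0}\big(\omega(t_{k+1})-c2^kH/J\big)_+.$$
We have $v(t_{k+1})\le3\cdot2^kH$ and $(x-a)_+\le x^4/a^3$. Lemma 2 therefore gives
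$$\mathsf EQ\le CL^2\sqrt H+\sum_{k\ge0}\frac{CL^8J^3}{2^kH}\le CL^4\sqrt\Lambda,$$
where the last step uses $\Lambda\ge J^2$.

If $T_S\le t$, then $\omega(0)\ge cNq(t)/(1+t)^2$ by Lemma 3. Since $\mathsf E\omega^2(0)\le CL^4N$, Chebyshev's inequality gives (15). $\square$

Recall the Berry–Esseen inequality [14]. For a standardized sum of independent variables, the uniform distance between its distribution function and $\Phi$ is at most an absolute constant times the Lyapunov fraction. This fraction is the sum of the third absolute central moments divided by the variance to the power $3/2$.

**Lemma 5.** *Assume (14), and put $\varepsilon_J=L^3\sqrt{J/N}+L^6\Lambda/N$. Then*
$$\Delta_J(\mu)\le C\big(\mathsf EQ/\sqrt N+\varepsilon_J\big).\tag{16}$$
*If $\mathsf P(Q\ge z)\ge p>0$ for some $0<z\le\sqrt N$, then*
$$\Delta_J(\mu)\ge cp^{3/2}z/\sqrt N-C\varepsilon_J.\tag{17}$$

**Proof.** By Lemmas 2 and 3, $|\mathsf DX-2N|\le CL^6\Lambda\le N$. The Berry–Esseen inequality and Lemma 2 give
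$$\sup_x\big|\mathsf P(X<x\sqrt{\mathsf DX})-\Phi(x)\big|\le CL^3\sqrt{J/N}.\tag{18}$$
Replacing $\mathsf DX$ by $2N$ adds at most $CL^6\Lambda/N$. Since $Q\ge0$, it follows that
$$\Big|\Delta_J(\mu)-\sup_x\mathsf P(x\le X<x+Q)\Big|\le C\varepsilon_J.\tag{19}$$

Let $Q_1\le Q$ be the supremum in (13) taken over $[1,T_U]$. By (15), $\mathsf P(Q_1\ne Q)\le CL^4/N$. Put $\mathcal I=\{i:|\mu_i|\le1,\ |Y_i|\le1\}$. At most $\Lambda\le N/4$ indices have $|\mu_i|>1$, so Chebyshev's inequality gives $\mathsf P(|\mathcal I|<cN)\le C/N$.

Condition on $\mathcal I$ and on all $Y_i$ with $i\notin\mathcal I$. For $i\in\mathcal I$ and $T\ge1$, we have $F(Y_i,T)=Y_i^2-1$. Thus $Q_1$ becomes constant, and $X$ differs from $\sum_{i\in\mathcal I}Y_i^2$ by a constant. These summands are conditionally independent and bounded. Their variances are at least $c$, because the conditional densities of the $Y_i$ on $[-1,1]$ are bounded below. On $\{|\mathcal I|\ge cN\}$, the Berry–Esseen inequality therefore bounds the conditional probability of $\{x\le X<x+Q_1\}$ by $C(Q_1+1)/\sqrt N$. Taking expectations and using (19) proves (16).

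For (17), note that $\mathsf DX\le3N$ implies
$$\mathsf P\big(Q\ge z,\ |X|<\sqrt{6N/p}\big)\ge p/2.$$
Cover this range of $X$ by at most $C\sqrt{N/p}/z$ intervals $[x,x+z)$. For one of them, $\mathsf P(x\le X<x+Q)\ge cp^{3/2}z/\sqrt N$. Now apply (19). $\square$

## 5. Asymptotic Properties of the Risk Estimate

**Theorem 1.** *Let $\rho$ satisfy (2). There is an absolute constant $C$ such that, for every $J\ge1$ and every array $\mu$,*
$$\Delta_J(\mu)\le\frac{CL^4}{2^{J/2}}\Big(J^2+\frac1{\sigma^2}\sum_{j,k}\min(\mu_{j,k}^2,T_U^2)\Big)^{1/2}.\tag{20}$$

**Proof.** If (14) fails, the bound follows from $\Delta_J\le1$. Otherwise, $\varepsilon_J\le CL^4\sqrt{\Lambda/N}$, and the bound follows from (16) and Lemma 4. $\square$

**Corollary 1.** *Let $\gamma>0$ and $\mu\in\Theta_J(\gamma,A)$. Then*
$$\Delta_J(\mu)\le C(\gamma,A/\sigma)\,L^4\,(J2^{-J})^{\gamma/(2\gamma+1)}.\tag{21}$$
*If $L$ grows at most polynomially in $J$, as under the conditions of [8], then $\Delta_J(\mu)\to0$ and*
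$$\limsup_{J\to\infty}\frac{|\hat R_J(T_S)-R_J(T_{\min})|}{2\sigma^2\sqrt{2^J\ln J}}\le1\quad\text{a.s.}\tag{22}$$
*Equality holds in (22) if the samples for different $J$ are independent.*

**Proof.** Inequality (21) follows from (4) and (20). For polynomial $L$ it gives $\sum_J\Delta_J<\infty$. The probability that the ratio in (22) exceeds $s>0$ differs from $q(s\sqrt{2\ln J})$ by at most $2\Delta_J$. The series of these probabilities therefore converges for $s>1$ and diverges for $s<1$. Apply the Borel–Cantelli lemmas. $\square$

Thus Theorem 1 of [8] holds for all $\gamma>0$. In Theorem 2 of [8], the normalization $2^J$ can be replaced by any sequence growing faster than $\sqrt{2^J\ln J}$. For bounded $L$, smoothness can be dropped altogether.

**Corollary 2.** *Let $L$ be bounded. Then $\Delta_J(\mu)\to0$ whenever $\Lambda=o(N)$. This is so in each of the following cases:*

1. *$\mu_{j,k}=\sqrt N\langle f,\psi_{j,k}\rangle$ with $f\in L^2$;*
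2. *$\mu$ is the discrete transform of the samples of a Riemann integrable function $f$, and the transform gives (1), with some $\gamma>0$, for smooth functions supported inside the sampling interval.*

**Proof.** The first assertion follows from (20). In case 1, $\sum\min(\langle f,\psi_{j,k}\rangle^2,T_U^2/N)\to0$ by dominated convergence.

In case 2, take such a smooth function $f_0$, with coefficients $\mu_i^0$, and let $x_l$ be the grid points. By orthogonality,
$$\frac1N\sum_i\min(\mu_i^2,T_U^2)\le\frac2N\sum_i\min\big((\mu_i^0)^2,T_U^2\big)+\frac2N\sum_l(f-f_0)^2(x_l).$$
The first term tends to zero by (4). The second tends to a fixed multiple of $\|f-f_0\|_2^2$, which can be made arbitrarily small. $\square$

The same estimates apply to the actual squared error.

**Theorem 2.** *Let $L$ be bounded and $\Lambda=o(N)$. Let $\hat T\in[0,T_U]$ be $T_S$, or any data-dependent threshold that tends to infinity in probability. Then*
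$$\frac{\hat R_J(\hat T)-\sum_i(\rho(Y_i,\hat T)-\mu_i)^2}{\sigma^2\sqrt{2^{J+1}}}\Longrightarrow N(0,1).$$

**Proof.** By (15), $T_S\to\infty$ in probability. The numerator equals $\sum(Z_i^2-1)-2M(\hat T)$, where
$$M(T)=\sum_i\big[Z_i(\rho(Y_i,T)-\mu_i)-\rho'(Y_i,T)\big].$$
The summands are centered by Stein's identity.

Fix $t\ge1$, and consider the absolute value of the $i$th summand at $t$ plus its variation on $[t,T_U]$. This is at most $|\mu_iZ_i|+CL\chi_t(Y_i)$ if $|\mu_i|\le1$, and at most $CL(1+|Z_i|)(a_i+|Z_i|)$ otherwise. Lemma 1 and (8) give $\mathsf E\sup_{[t,T_U]}M^2\le CL^2v(t)$. Hence, for $\delta>0$,
$$\mathsf P\big(|M(\hat T)|>\delta\sqrt N\big)\le\mathsf P(\hat T<t)+CL^2\big(\Lambda/N+q(t)\big)/\delta^2 .$$
Let $J\to\infty$ and then $t\to\infty$, and apply the central limit theorem to $\sum(Z_i^2-1)$. $\square$

Under these conditions, the ball with center $(\rho(Y_i,\hat T))_i$ and squared radius
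$$\hat R_J(\hat T)+\sigma^2\sqrt{2^{J+1}}\,\Phi^{-1}(1-\alpha)$$
covers $\mu$ with probability tending to $1-\alpha$. For a single threshold in the present model, this confirms the conjecture in Remark 3.3 of [10], and it also covers $\varrho=0$. Level-dependent thresholds are not considered here.

## 6. Exact Order of the Convergence Rate

In this section, $J$ is sufficiently large, and constants may depend on $\gamma$, $A/\sigma$ and the thresholding function.

Fix $\beta\in(\sqrt{1-u},1)$ and $d\in(0,1/2)$ with $(3+d)\beta<3$. We consider functions of the form (3), where $w$ is infinitely differentiable and equals $1$ outside $(3-d,3+d)$. Soft thresholding is one of them.

The lower bounds use two observations. First, let $cT_U\le T_1<T_2\le T_U$. The difference $F(Z,T_1)-F(Z,T_2)$ vanishes for $|Z|\le T_1$. It equals $T_1^2+2-Z^2\ge1$ for $T_1<|Z|\le\min(T_2,\sqrt{T_1^2+1})$. The variance is at least the product of the probabilities of these two events, so by (5),
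$$\mathsf D\big(F(Z,T_1)-F(Z,T_2)\big)\ge c\,q(T_1)\min\big(1,T_U(T_2-T_1)\big).\tag{23}$$

Second, suppose that for some nonrandom $T'$ and $0<z\le\sqrt N$, the sum $\hat R(T_{\min})-\hat R(T')$ has
$$\text{mean}\ge-Cz,\qquad\text{variance}\ge cz^2,\qquad\text{Lyapunov fraction}\to0.\tag{24}$$
Then $\mathsf P(Q\ge z)\ge c$ by (13) and the Berry–Esseen inequality, and (17) gives $\Delta_J\ge cz/\sqrt N-C\varepsilon_J$. The summands are bounded by $CJ$, so the last condition in (24) is automatic when $z/J\to\infty$.

Let $n=\lfloor c_1(N/J)^u\rfloor$. Let $\mu^{(b)}$ be the array whose first $n$ entries equal $bT_U$ and whose other entries are zero. If $c_1$ is small, then $\mu^{(b)}\in\Theta_J(\gamma,A)$ for $0\le b\le4$. Note that $nJ\asymp\Lambda^*$.

**Lemma 6.** *Let $\mu=\mu^{(b)}$ with $3\le b\le4$, and let $T_1$ minimize $R$ over $[0,\beta T_U]$. Then, uniformly in $b$,*
$$T_1\sim\sqrt{1-u}\,T_U,\qquad R(T_1)\sim(1-u)nT_U^2,\qquad Nq(T_1)\ge c\Lambda^*.$$
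*If $b=4$, then $R(T_1)<\min_{[\beta T_U,T_U]}R$.*

**Proof.** Suppose that $T\le\beta T_U$, or that $b=4$ and $T\le T_U$. Then $g(bT_U+Z,T)=T$ unless $|Z|\ge cT_U$. Hence, uniformly,
$$R(T)=(N-1-n)\,r(0,T)+n\big(1+T^2+o(1)\big).\tag{25}$$
By (6), the first term at $T=sT_U$ is $N^{1-s^2+o(1)}$, uniformly in $s\in[0,1]$, while $n=N^{u+o(1)}$. For any $\delta>0$, this term is thus much larger than $nT_U^2$ when $s\le\sqrt{1-u}-\delta$, and is $o(n)$ when $s\ge\sqrt{1-u}+\delta$. This proves both asymptotic relations and the last assertion.

Finally, by (5), (6) and (25),
$$0\le R(T_1-1/T_U)-R(T_1)\le CNq(T_1)/J-n\big(2\sqrt{1-u}+o(1)\big).$$
Therefore $Nq(T_1)\ge cnJ$. $\square$

The next theorem shows that both terms in (20) are needed.

**Theorem 3.** *For soft thresholding, $\Delta_J(0)\asymp J2^{-J/2}$. For every $\gamma>0$ and $A>0$, there is a function of the form (3), with $w$ infinitely differentiable and independent of $J$, such that*
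$$\sup_{\mu\in\Theta_J(\gamma,A)}\Delta_J(\mu)\asymp(J2^{-J})^{\gamma/(2\gamma+1)}.$$

**Proof.** The upper bounds follow from Theorem 1.

For soft thresholding with $\mu=0$, the risk is decreasing, so $T_{\min}=T_U$. Define $T'$ by $Nq(T')=J^2$. The mean of $\hat R(T_U)-\hat R(T')$ is at least $-R(T')\ge-CJ$ by (6). By (5), $T_U(T_U-T')\ge c$, so the variance is at least $cJ^2$ by (23). The sum of the third absolute central moments is at most $CJ^2$ by (8) and (9). Thus (24) holds with $z=J$. Since $\varepsilon_J=O(\sqrt{J/N})$, the first assertion follows.

For the second assertion, choose $w$ as above with $w(3)=0$. For $b=3$, we have $|g(3T_U+Z,T_U)|\le C|Z|$, and so $R(T_U)\le Cn$. By Lemma 6, the quantity
$$\min_{[0,\beta T_U]}R-\min_{[\beta T_U,T_U]}R$$
is positive for $b=3$ and negative for $b=4$. It is continuous in $b$, so it vanishes at some $b$.

For this $b$, the risk has two global minimizers, $T_1\sim\sqrt{1-u}\,T_U$ and $T_2\ge\beta T_U$. The choice of minimizer does not affect $\Delta_J$, so take $T_{\min}=T_1$. Then $\hat R(T_1)-\hat R(T_2)$ has mean zero, and its variance is at least $c\Lambda^*$ by (23) and Lemma 6. Thus (24) holds with $z=\sqrt{\Lambda^*}$. Since $\varepsilon_J=o(\sqrt{\Lambda^*/N})$, we obtain
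$$\Delta_J(\mu^{(b)})\ge c\sqrt{\Lambda^*/N}=c(J/N)^{\gamma/(2\gamma+1)}.\qquad\square$$

This construction needs two separated minima of the risk. The risk of soft thresholding is quasi-convex in the threshold [15], so a faster rate can be expected. We quantify this property and combine it with the argument behind cube-root asymptotics [16].

**Theorem 4.** *For soft thresholding and all $\gamma>0$ and $A>0$,*
$$\sup_{\mu\in\Theta_J(\gamma,A)}\Delta_J(\mu)\asymp\begin{cases}(J2^{-J})^{\frac{2\gamma}{2\gamma+1}},&0<\gamma<1/6;\\[4pt] J^{\frac{4\gamma+1}{6\gamma+3}}\,2^{-\frac{6\gamma+1}{12\gamma+6}J},&\gamma\ge1/6.\end{cases}$$

**Proof.** Put $z=(J\Lambda^*)^{1/3}$. The two expressions equal $\Lambda^*/N$ and $z/\sqrt N$. On its range of $\gamma$, each is of strictly larger order than the other and than $\sqrt{J/N}$. By (16), the upper bound will follow from
$$\mathsf EQ\le Cz\quad\text{on }\Theta_J(\gamma,A).\tag{26}$$

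*Step 1: derivatives of the risk.* Let $S(T)=\sum_i\mathsf P(|Y_i|>T)$. Here $F(y,T)=\min(y^2,T^2)-1+2\,\mathbb I(|y|>T)$, and differentiation gives
$$R'=2(TS+S'),\qquad R''+TR'=2K,\tag{27}$$
where
$$K(T)=\sum_i\sum_{\pm}\mathsf E\big[(Z-T)^2;\ Z>T\pm\mu_i\big]\le R(T).$$

Put $\eta=(1-u)/4$ and write $S=S_0+S_1$, where $S_0$ contains the terms with $|\mu_i|\le\eta T_U$. By (4), $S_1$ has at most $C\Lambda^*/J$ terms.

For $x\le T_U$, the law of $Z$ given $Z>x$ has density at most $CT_U$ and mean at most $x_++1$. We apply this with $x=T-|\mu_i|$, noting that $\mathsf P(Z>x)\ge\frac12\mathsf P(|Y_i|>T)$. The density bound gives
$$|S'|\le CT_US,\qquad|S_1'|\le CT_US_1,\qquad K\ge cS/J.\tag{28}$$
The conditional mean of $T-Z$ is at least $\min(T,|\mu_i|)-1$. Hence
$$K(T)\ge cJS_1(T)\qquad\text{when }T\asymp T_U.\tag{29}$$

Let $\varphi$ be the standard normal density. The function $\mathsf P(|\mu+Z|>T)$ and its derivative in $T$ are even in $\mu$. For $|\mu|\le\eta T_U$, their second derivatives in $\mu$ are bounded in absolute value by $CJe^{|\mu|T}\varphi(T)\le CJN^{2\eta}\varphi(T)$. Since $u+2\eta=1-2\eta$, Taylor's formula and (4) yield
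$$S_0=Nq+O(N^{1-\eta}q),\qquad S_0'=Nq'+O(N^{1-\eta}q).$$
Also, $-(Tq+q')=\mathsf E(|Z|-T)_+$. By (5), therefore,
$$-(TS_0+S_0')\ge cS_0/T_U\qquad\text{on }[0,T_U].\tag{30}$$

*Step 2: growth away from the minimum.* Put
$$T_0=T_{\min},\qquad m=S(T_0),\qquad\kappa=m/J+JS_1(T_0),\qquad\ell=1/T_U.$$
Lemma 3 gives $T_0\ge cT_U$. If $T_0<T_U$, then $R'(T_0)=0$, and (27) and (30) imply $S_0(T_0)\le CJS_1(T_0)$. If $T_0=T_U$, then $R'(T_0)\le0$ and $S_0(T_0)\le C$. In both cases $m\le C(1+JS_1(T_0))$. Hence $m\le C\Lambda^*$ and
$$m^2/\kappa\le Cm(1+\kappa)/\kappa\le C(J+m)\le C\Lambda^*.\tag{31}$$

By (27), $(e^{T^2/2}R')'=2e^{T^2/2}K>0$. So $R$ decreases up to $T_0$ and increases afterwards. By (28), $S$ and $S_1$ change by bounded factors on intervals of length $\ell$. Integrating twice and using (28) and (29), we obtain
$$R(T)-R(T_0)\ge\begin{cases}c\kappa(T-T_0)^2,&|T-T_0|\le\ell;\\ c\,S(\min(T,T_0))/J^2,&|T-T_0|\ge\ell.\end{cases}\tag{32}$$
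For the second line, it is enough to integrate over $[T_0,T_0+\ell]$ if $T>T_0$, and over $[T,T+\ell]$ if $T<T_0$.

*Step 3: proof of (26).* The variation of $F(y,\cdot)$ on an interval $I\subset[0,T_U]$ is at most
$$2\,\mathbb I(|y|\in I)+2T_U|I|\,\mathbb I(|y|>\min I).$$
Let $\omega_s$ be the oscillation of $W$ on $\{T\in[0,T_U]:|T-T_0|\le\min(s,\ell)\}$. Lemma 1 and (28) give
$$\mathsf E\omega_s^2\le CT_Ums,\qquad\mathsf E\omega^2(t)\le CJ^2S(t).$$

Split the region $|T-T_0|\le\ell$ at the distances $2^ks_0$ from $T_0$, where $s_0=(T_Um/\kappa^2)^{1/3}$. By (32) and $(x-a)_+\le x^2/a$, its contribution to the expectation of (13) is at most
$$\mathsf E\omega_{s_0}+\sum_{k\ge0}\frac{\mathsf E\omega^2_{2^{k+1}s_0}}{c\kappa4^ks_0^2}\le C\Big(\frac{Jm^2}{\kappa}\Big)^{1/3}\le Cz.$$
The last step uses (31).

Split $[0,T_0-\ell]$ into $O(J)$ intervals of length at most $\ell$. An interval with left endpoint $t$ contributes at most $CJ^2\,\mathsf E\omega^2(t)/S(t)\le CJ^4$. The same bound, with $t=T_0$, applies to the region $T\ge T_0+\ell$. Since $J^5=o(z)$, this proves (26).

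*Step 4: lower bound for $\gamma\ge1/6$.* Take $\mu=\mu^{(4)}$. By Lemma 6, $T_0\sim\sqrt{1-u}\,T_U$ and $Nq(T_0)\ge c\Lambda^*$. Put $s=(T_U/\Lambda^*)^{1/3}$ and $T'=T_0+s$.

On $[T_0,T']$, we have $R'\ge0$, so (25) and (27) give $R''\le2K\le2R\le C\Lambda^*$. Since $R'(T_0)=0$,
$$R(T')-R(T_0)\le C\Lambda^*s^2\le Cz.$$
By (23), the variance of $\hat R(T_0)-\hat R(T')$ is at least $c\Lambda^*T_Us\ge cz^2$. Thus (24) holds. As $\varepsilon_J=o(z/\sqrt N)$, we get $\Delta_J\ge cz/\sqrt N$.

*Step 5: lower bound for $\gamma<1/6$.* Take $\mu=\mu^{(\eta)}$. Then $S_1=0$, and $T_0=T_U$ by (27) and (30). For each nonzero coefficient, $F(Y_i,T_U)=Y_i^2-1$ outside an event of probability at most $N^{-c}$. Its variance is therefore $2+4\eta^2T_U^2+o(1)$. Together with (11), this gives $\mathsf DX\ge2N+c\Lambda^*$. Since $Q\ge0$, inequality (18) yields
$$\mathsf P\big(X-Q<-\sqrt{2N}\big)\ge\Phi\big(-\sqrt{2N/\mathsf DX}\big)-C\sqrt{J/N}\ge\Phi(-1)+c\Lambda^*/N.\qquad\square$$

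## 7. Examples

The following functions, described in [8,9], have the form (3). For them $L$ is bounded, so all results of Section 5 apply.

- Hyperbolic tangent thresholding: $w(x)=1-\tanh(\lambda(x-1))$, with $\lambda>0$.
- Hybrid thresholding: $w(x)=x^{1-\lambda}$, with $\lambda>1$.
- Soft-hard thresholding with second threshold $\lambda T$: $w(x)=(\lambda-x)_+/(\lambda-1)$, with $\lambda>1$.
- SCAD thresholding: $w(x)=\min\{1,(\lambda-x)_+/(\lambda-2)\}$, with $\lambda>2$.
- Smooth SCAD thresholding: $w(x)=\cos^2\frac{\pi(x-1)}{2(\lambda-1)}\,\mathbb I(x<\lambda)$, with $\lambda>1$.

As noted in [9], the kinks of SCAD place it formally outside the derivative conditions of [8]. Condition (2) allows such kinks.

The sigmoid function has $h(y,T)=T\big(1-\tanh(\lambda(y-T)/2)\big)$ for $y\ge T$, with $\lambda\ge0$. It satisfies (2) with $L=O(\sqrt J)$, so Corollary 1 applies to it for every $\gamma>0$.

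## 8. Conclusions

The condition $\gamma>1/2$ is not needed for asymptotic normality of the minimized risk estimate. Any $\gamma>0$ suffices for the thresholding functions of [8], and square integrability suffices in the coefficient model when $L$ is bounded. For bounded $L$, the worst-case error of the normal approximation on $\Theta_J(\gamma,A)$ is at most of order $(J2^{-J})^{\gamma/(2\gamma+1)}$, and some thresholding functions attain this order. Soft thresholding has a smaller exact order. It is determined by the excess variance for $\gamma<1/6$ and by the bias from minimization for $\gamma\ge1/6$.

The lower bounds on $\Theta_J(\gamma,A)$ use arrays that depend on $J$, so an individual signal may have a faster rate. We have not determined the exact orders for the functions of Section 7 or the best power of $L$ in (20).
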